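# Two-Candidate Shift Bribery over Social Networks: Short Proofs by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In shift bribery over a social network, a briber pays voters to move a candidate up, and each paid voter passes the shift on to her neighbors. Hota, Bandopadhyay, and Dey showed that deciding whether the candidate can be made to win is NP-complete, already for two candidates and unit costs. We give a shorter proof, in which a majority is reached exactly when two trivial upper bounds are both attained. With two candidates, unit costs, and unit weights, the same count gives W[2]-hardness in the budget on connected bipartite graphs and on acyclic digraphs. It also gives NP-completeness on both classes at maximum degree 9.

For two candidates, unit costs, and unit weights, we also reprove their treewidth theorem. One binomial expansion and one elimination rule solve the problem in time $3^{\mathrm{tw}}n^{O(1)}$, given a tree decomposition of width $\mathrm{tw}$.

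## 1 Introduction

A campaign can seldom dictate a voter's whole ranking, but it can often improve her opinion of one candidate. Shift Bribery [5] models this by charging a price for moving that candidate up. With two candidates and independent voters the problem is easy: buy the cheapest missing votes.

Voters also talk to one another. Hota, Bandopadhyay, and Dey [10] therefore introduced Shift Bribery over Social Network (SBSN), in which a shift bought from one voter reaches her neighbors as well. Their main result is that this makes the problem hard even for two candidates and unit costs. Their main positive result for sparse networks is an algorithm for bounded treewidth.

Both results concern domination of *half* of a network rather than all of it. In the hardness proofs, this forces one to add voters and then to repair briberies that spend money on them. In the algorithm, it forces one to track who has been influenced so far. This paper removes both tasks.

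### 1.1 Contributions

All results assume two candidates and identity cost functions. Weights are 1 except in Corollary 3.1.

1. **Hardness without an exchange argument.** We choose the number of voters so that winning briberies are *exactly* covers. A single count then proves both directions of the reduction, and no solution has to be repaired. For directed networks, the instance is just the incidence graph of a set system (Theorem 3.1).

2. **One construction for the restricted cases.** Adding a path and some leaves gives, by the same count, the hardness results of [10] for undirected, connected, bipartite, acyclic, bounded-degree, and weighted complete networks. The proofs in [10] use four reductions to SBSN and an intermediate partial domination problem.

3. **Treewidth without case analysis.** We write the generating polynomial of all briberies as a sum of products of vertex and arc factors, and evaluate it by deleting leaf bags (Theorem 4.1). No nice tree decomposition or fast convolution is needed.

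The original proof of plain NP-completeness is already short, and our saving there is its exchange step. The larger savings are in items 2 and 3. We do not revisit the other algorithms of [10]. Table 1 matches the statements.

**Table 1.** Results of [10] reproved here.

| Statement | In [10] | Here |
|---|---|---|
| NP-complete | Thm. 3.1 | Thms. 3.1, 3.2 |
| NP-complete on bipartite graphs | Thm. 3.7 | Thm. 3.2 |
| NP-complete on weighted complete graphs | Thm. 3.2 | Cor. 3.1 |
| FPT in treewidth | Thm. 4.1 (base 4) | Thm. 4.1 (base 3) |
| W[2]-hard in the budget (connected, bipartite, acyclic) | Thms. 4.5, 4.6, Cor. 4.3 | Thm. 4.2 |
| W[2]-hard in the maximum degree (connected) | Cor. 4.2 | Thm. 4.2 |

### 1.2 Related Work

Bribery in elections was formalized by Faliszewski, Hemaspaandra, and Hemaspaandra [6], and shift bribery by Elkind, Faliszewski, and Slinko [5].

The hardness proof in [10] pads a Dominating Set instance with isolated vertices, then trades bribed padding vertices for undominated ones. Dutta, Maheshwari, Nandy, and Roy [4] use the same argument for partial domination. We also pad, and our ingredients, incidence graphs and private leaves, are standard. The difference is that our amount of padding depends on the budget, which makes the count tight.

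For Partial Dominating Set, Roayaei and Razzazi [12] gave a $4^{\mathrm{tw}}n^{O(1)}$ algorithm. The bound $3^{\mathrm{tw}}n^{O(1)}$ is also known for that problem; see Greilhuber and Marx [9], who use nice tree decompositions and fast convolution. So our contribution in Section 4.1 is the short derivation, not the base 3.

That derivation combines known ideas:

- Our three labels are those used for Dominating Set by van Rooij, Bodlaender, and Rossmanith [13].
- Nederlof and van Rooij [11] applied inclusion–exclusion to partial domination.
- Counting pairs of disjoint, non-adjacent sets appears in the note of Brouwer, Csorba, and Schrijver [1] on the parity of the number of dominating sets.
- The evaluation procedure is classical variable elimination [2].

## 2 Preliminaries and Problem Definitions

There are two candidates, the preferred candidate $c$ and a rival, and a set $V$ of $n$ voters. A voter who initially ranks $c$ first is a *supporter*. The others are *opponents*, and they form the set $R$. The candidate with more first places wins, and ties are broken by a fixed order. All our hard instances have $n$ odd, so tie-breaking is irrelevant there and the majority and plurality rules agree.

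The network is a loopless digraph on $V$ with nonnegative rational weights $w$. An undirected edge stands for two opposite arcs. Degree, connectivity, and treewidth refer to the underlying undirected graph.

**Problem Definition 2.1 (SBSN with identity costs [10]).** A shift vector $s\in\mathbb N_0^V$ costs $\sum_v s_v$. It moves $c$ up in the ranking of voter $v$ by
$$s_v+\sum_{\text{arcs }(u,v)}\lfloor s_u\,w(u,v)\rfloor$$
positions, or to the top if that is closer. Given a budget $b$, decide whether some shift vector of cost at most $b$ makes $c$ win.

The problem is in NP, with the shift vector as certificate.

For $S\subseteq V$, let $N[S]$ consist of $S$ and all out-neighbors of its members. With two candidates and unit weights, a shift larger than 1 is useless. A bribery is then a set $S$ of cost $|S|$, and it *converts* exactly the opponents in $N[S]$.

**Definition 2.1 (Dominating Set).** Given a graph $H$ on $U=\{u_1,\dots,u_h\}$ and an integer $1\le k\le h$, decide whether at most $k$ closed neighborhoods $N_H[u_i]$ cover $U$.

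This problem is NP-complete even for maximum degree 3 [7, problem GT2]. On general graphs it is W[2]-complete with parameter $k$ [3]. Our hardness proofs use no other outside results.

Given $(H,k)$ and an integer $q\ge h$, let $A=\{a_1,\dots,a_q\}$ be new objects. Put $F_i=N_H[u_i]$ for $i\le h$ and $F_i=\varnothing$ for $i>h$. A *$k$-cover* is a set $S\subseteq A$ with $|S|=k$ and $\bigcup_{a_i\in S}F_i=U$. A dominating set of size at most $k$ can be enlarged to size exactly $k$, and empty sets cover nothing. Hence **$(H,k)$ is a yes-instance if and only if a $k$-cover exists.**

## 3 Results: Classical Complexity

### 3.1 General graph network

**Theorem 3.1.** *SBSN is NP-complete for two candidates, identity costs, and unit weights.*

*Proof.* Given $(H,k)$, take $q=h+2k-1$ and $b=k$. The voters are $A\cup U$, all of them opponents, with an arc from $a_i$ to each member of $F_i$. There are $2(h+k)-1$ voters, so $c$ needs $h+k$ votes.

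A voter in $A$ is converted only if she is bribed. Thus a set $S$ of at most $k$ bribed voters converts at most $k$ voters of $A$, and at most the $h$ voters of $U$. So $c$ wins exactly when both bounds are attained, that is, exactly when $S$ is a $k$-cover. ∎

### 3.2 Bipartite graphs

In an undirected network, bribing a voter of $U$ also reaches voters of $A$. We make this harmless by letting $A$ consist of supporters, and we count private leaves instead.

Given $(H,k)$, take $q=h+6k-1$ and $b=k$. Build an undirected network $G$ with unit weights from

- a path $a_1z_1a_2z_2\cdots a_qz_q$ of $2q$ supporters;
- three new opponents attached only to $a_i$, for each $i$, which we call *leaves*;
- the opponents $U$, with $a_i$ joined to each member of $F_i$.

Let $\vec G$ be obtained by directing every edge away from its endpoint in $A$.

**Lemma 3.1.** *In both $G$ and $\vec G$, bribing a set $S$ of at most $k$ voters makes $c$ win if and only if $S$ is a $k$-cover.*

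*Proof.* There are $5q+h=2(2q+h+3k)-1$ voters, of whom $2q$ are supporters. So $c$ needs $h+3k$ conversions.

Bribing a member of $A$ converts three leaves, and bribing anyone else converts at most one leaf. Hence $S$ converts at most $3k$ leaves, with equality exactly when $S$ consists of $k$ members of $A$. The only other opponents are the $h$ voters of $U$. So $c$ wins exactly when $S$ consists of $k$ members of $A$ and converts all of $U$. ∎

Every edge has exactly one endpoint in $A$, so $G$ is bipartite and $\vec G$ is acyclic. Each leaf is attached to the path, and so is each $u_i$ because $u_i\in F_i$. Hence $G$ is connected. If $H$ has maximum degree $\Delta$, then each $a_i$ has degree at most $2+3+(\Delta+1)$, and every other voter has degree at most $\max\{2,\Delta+1\}$. Taking $\Delta\le3$ gives the following.

**Theorem 3.2.** *SBSN with two candidates, identity costs, and unit weights is NP-complete on connected undirected bipartite graphs of maximum degree at most 9. The same holds on acyclic orientations of such graphs.*

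**Remark.** This construction also fills two gaps in [10]. First, the instances used there for the statements about connected graphs contain isolated vertices. Second, the bipartite reduction there can turn a no-instance into a yes-instance. Apply it to the ten 2-element subsets of a 5-element universe with $k=2$, where no cover exists. Bribing one set vertex and one of the nine added vertices adjacent to all sets converts $10+9+2=21$ of the 30 voters.

### 3.3 Complete graph network

**Corollary 3.1.** *SBSN with two candidates and identity costs is NP-complete on complete graphs with positive rational weights.*

*Proof.* Add every missing edge to $G$ with weight $1/(k+1)$. An affordable shift vector has all entries at most $k$, so each new edge contributes $\lfloor s_u/(k+1)\rfloor=0$. The answer is unchanged. ∎

## 4 Results: Parameterized Algorithms

### 4.1 Bounded Treewidth as a Parameter

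A *tree decomposition* is a tree of subsets of $V$, called bags. Every voter lies in some bag, the two ends of every arc share a bag, and the bags containing any given voter form a subtree. Its width $\mathrm{tw}$ is the largest bag size minus one. As in [10], we start from a given decomposition, with polynomially many bags.

Assume unit weights, and record all briberies in the polynomial
$$Z(x,y)=\sum_{S\subseteq V}x^{|S|}\,y^{|R\setminus N[S]|}.$$
The exponent of $x$ is the cost, and the exponent of $y$ is the rival's final number of votes. Thus we have a yes-instance exactly when $Z$ contains a monomial $x^iy^j$ with $i\le b$ and $j<n/2$ (or $j\le n/2$, if ties favor $c$).

Give each voter one of three labels, $\mathsf s$, $\mathsf t$, or $\mathsf o$, and define
$$f_v(\mathsf s)=x,\qquad f_v(\mathsf o)=1,\qquad f_v(\mathsf t)=\begin{cases}y-1&\text{if }v\in R,\\0&\text{otherwise.}\end{cases}$$
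Let $g(\mathsf s,\mathsf t)=0$, and let $g=1$ on all other ordered pairs of labels.

**Lemma 4.1.**
$$Z(x,y)=\sum_{\sigma:V\to\{\mathsf s,\mathsf t,\mathsf o\}}\ \prod_{v\in V}f_v(\sigma_v)\prod_{\text{arcs }(u,v)}g(\sigma_u,\sigma_v).$$

*Proof.* Let $S$ and $T$ be the sets labeled $\mathsf s$ and $\mathsf t$. The term of $\sigma$ is $x^{|S|}(y-1)^{|T|}$ if $T\subseteq R\setminus N[S]$, and zero otherwise. For fixed $S$, the binomial theorem shows that these terms sum to $x^{|S|}y^{|R\setminus N[S]|}$. ∎

**Theorem 4.1.** *Consider SBSN with two candidates, identity costs, and unit weights, on a directed or undirected network. Given a tree decomposition of width $\mathrm{tw}$, we can decide the instance and find a cheapest winning bribery in time $3^{\mathrm{tw}}n^{O(1)}$.*

*Proof.* Assign each factor in Lemma 4.1 to one bag containing its voters. Let $\varphi_B$ be the product of the factors assigned to bag $B$, stored as a table indexed by the labelings of $B$. Then
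$$Z=\sum_\sigma\prod_B\varphi_B(\sigma|_B).\tag{1}$$

Take a leaf bag $B$ with neighbor $B'$. The voters of $B\setminus B'$ occur in no other bag. Sum $\varphi_B$ over their labels, which leaves a function of the labels on $B\cap B'$. Multiply this function into $\varphi_{B'}$, and delete $B$ together with the voters of $B\setminus B'$. By distributivity, (1) still holds. Repeat until one bag remains. The sum of its table is $Z$.

Each deletion takes $O(3^{\mathrm{tw}})$ additions and multiplications in $\mathbb Z[x,y]$. Every polynomial that arises is a sum of at most $3^n$ terms $x^i(y-1)^j$ with $i+j\le n$. It therefore has degree at most $n$ and coefficients of $O(n)$ bits, so each operation takes polynomial time.

From $Z$ we read off the least cost $b^*$ of a winning bribery. To find one, go through the voters and forbid bribing $v$, by setting $f_v(\mathsf s)=0$, whenever a winning bribery of cost $b^*$ still remains. Each voter left unforbidden was indispensable when tested, so these voters form the desired bribery. ∎

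This implies the bound $O(4^{\mathrm{tw}}n^{O(1)}\kappa)$ of [10], where $\kappa\ge1$ is the number of votes that $c$ lacks for a majority.

Nonnegative integer prices $p_v$ need only one change: set $f_v(\mathsf s)=x^{p_v}$, after capping each price at $\lfloor b\rfloor+1$. The decision problem is then solved in time $3^{\mathrm{tw}}(n+b)^{O(1)}$.

### 4.2 Parameterized Hardness

No further construction is needed.

**Theorem 4.2.** *SBSN with two candidates, identity costs, and unit weights is W[2]-hard parameterized by the budget, and also W[2]-hard parameterized by the maximum degree. Both statements hold on connected undirected bipartite graphs and on their acyclic orientations.*

*Proof.* The reduction of Lemma 3.1 runs in polynomial time on every graph $H$ and has $b=k$. This proves the statement for the budget.

By Theorem 3.2, Dominating Set, like every problem in NP, reduces in polynomial time to instances of the stated kind with maximum degree at most 9. The new parameter is bounded by a constant, so this is a parameterized reduction. ∎

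## 5 Conclusion

For two candidates and unit costs, the hardness results of [10] follow from one tight count, and its treewidth theorem for unit weights follows from one binomial expansion. We have not tried to optimize the degree bound 9. Our treewidth argument uses the fact that a single bribed neighbor converts a voter. With more candidates, small shifts from several neighbors can add up, and it would be interesting to find an equally short treatment of that case.
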